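\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\def\A{{\mathcal A}}
\def\I{{\mathcal I}}
\def\N{{\mathcal N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A One-Coordinate Proof of the Error Bound for Support Detection
and Root Finding with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\ell_2$ error bound of Li, Jiao, Lu and Kang
for SDARL, a line search algorithm for $\ell_0$-penalized regression.
Whenever the active set changes, a largest coordinate of the gradient enters
it, and this coordinate alone accounts for the required decrease of the loss.
The proof needs no auxiliary lemma and gives better constants. The original
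argument uses conditions on the initial point and the step size that its
statement omits. We make them explicit and show that the unqualified statement
is false. We also settle the case of a zero initial point with no upper
restriction on the step size.
\end{abstract}

{\bf Key words.} Sparse regression, $\ell_0$ penalty, line search,
greedy selection, $\ell_2$ error bound.

\section{Introduction}

When a regression model has more coefficients than observations, a sparse
target $\beta^*\in\mathbb R^p$ is often estimated through
\begin{equation}\label{model}
\min_{\beta\in\mathbb R^p}F(\beta)+\lambda\|\beta\|_0,
\end{equation}
where $F$ is a smooth convex loss. One family of methods selects the $T$
largest coordinates of a gradient step, minimizes $F$ over them, and repeats.
It includes hard thresholding pursuit \cite{F11,YLZ18} and support detection
and root finding \cite{HJLL18,HJK20}. Their analyses use a fixed step size
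that must match the restricted curvature of $F$.

Li, Jiao, Lu and Kang \cite{LJLK} chose the step size by a line search with
parameter $\sigma\in(0,1/2)$ and called the resulting algorithm SDARL. Their
main result \cite[Theorem 3.2]{LJLK} is that, before termination,
\begin{equation}\label{main}
\|\beta^k-\beta^*\|\le\frac{2}{m_{K+T}}\|\nabla F(\beta^*)\|
+\sqrt{1+\frac{M_{K+T}}{m_{K+T}}}\,(\sqrt{\eta_\tau})^k\|\beta^0-\beta^*\|,
\end{equation}
with
\begin{equation}\label{eta}
\eta_\tau=1-\frac{2\sigma\tau m_{K+T}}{K+1}.
\end{equation}
Here $K=\|\beta^*\|_0\le T$, $\tau$ is the step size, and $m_{K+T}$, $M_{K+T}$
are the restricted convexity and smoothness constants, whose ratio is arbitrary.

The proof in \cite{LJLK} is the only one that we know. It first proves a lemma
comparing the gradient on two index sets, the entering indices and the
undetected true indices, in terms of their cardinalities. It then bounds the
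ratio of these cardinalities and invokes an estimate of the accepted step size.
Finally, it solves a quadratic inequality, distinguishing errors above and
below the noise level.

\subsection{Contribution}

We analyze SDARL as if it were a greedy method that adds one coordinate. Both
the decrease of the loss and the remaining gap are compared directly with
$\|\nabla F(\beta^k)\|_\infty^2$, so the lemma and its counting argument
disappear. We then complete one square, which treats the noise terms at
$\beta^0$ and $\beta^k$ together and removes the case distinction. The whole
proof is Appendix~\ref{pmain}; it uses no estimate of the accepted step size.
It gives $K$ in place of $K+1$ in the contraction factor, and it lets each line
search contribute its own step size.

The statement printed in \cite{LJLK} allows any $\beta^0$ and puts the current
step $\tau^k$ in \eqref{eta}. In that literal form it is false. We prove
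\eqref{main}, with its original constants, under conditions that the original
proof also uses (Remark~\ref{scope}). A separate supplement, Theorem~\ref{zero},
treats large steps from $\beta^0=0$, which the original proof does not reach.

The ingredients have earlier sources. Measuring progress by the largest
gradient coordinate comes from the analysis of fully corrective greedy
selection by Shalev-Shwartz, Srebro and Zhang \cite{SSZ10}. Jain, Tewari and
Dhillon \cite{JTD11} derived geometric decrease for thresholding methods from
the entry of at least one new index, under a restricted isometry condition.
Bounding the gap by optimizing a quadratic lower model is the usual route to
the Polyak--\L ojasiewicz inequality \cite{KNS16}. A sparse version, and a
conversion of loss error to estimation error, appear in
\cite[Lemma 3 and Theorem 3]{JTK14}. Our contribution is the reduction of
\eqref{main} to these elementary ideas. None of the cited results is used in
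the proofs.

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum
norms, and $\|\beta\|_0$ for the size of $\supp(\beta)$. For an index set $\A$,
$\beta_\A$ is the corresponding subvector, while $\beta|_\A$ is $\beta$ with
its other entries set to zero. We put $\A^*=\supp(\beta^*)$ and
$x_+=\max\{x,0\}$. Superscripts on $\beta,d,\tau,\A,\I$ are iteration indices.
An empty product equals $1$.

\subsection{Organization}

Section~\ref{method} recalls the algorithm, and Section~\ref{analysis} states
the results. Section~\ref{examples} gives the counterexamples to the
unqualified statement, and Section~\ref{conclusion} concludes. The proofs are
in the Appendix.

\section{Methodology}\label{method}

\begin{assumption}\label{sparse}
The target satisfies $1\le K=\|\beta^*\|_0\le T\le p$.
\end{assumption}

Let $S_T(z)$ be the indices of $T$ entries of $z$ that are largest in absolute
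value. Ties are broken by any fixed rule, so every active set has $T$ elements,
as is assumed in \cite{LJLK}.

\begin{framed}
\noindent{\bf SDARL Algorithm} \cite{LJLK}\smallskip

\noindent{\bf Step 0.} Fix $T$, $\nu\in(0,1)$, $\sigma\in(0,1/2)$ and
$\beta^0$. Put $d^0=-\nabla F(\beta^0)$, $\tau^0=1$, $\A^0=S_T(\beta^0+d^0)$
and $k=1$.\smallskip

\noindent{\bf Step 1.} Put
$\beta^k=\argmin\{F(\beta):\supp(\beta)\subseteq\A^{k-1}\}$ and
$d^k=-\nabla F(\beta^k)$.\smallskip

\noindent{\bf Step 2.} Let $\tau^k$ be the first $t$ among $1,\nu,\nu^2,\dots$
for which $\A=S_T(\beta^k+td^k)$ satisfies
\begin{equation}\label{line}
F\big((\beta^k+td^k)|_\A\big)-F(\beta^k)
\le-\sigma t\,\|d^k_{\A\setminus\A^{k-1}}\|^2 .
\end{equation}

\noindent{\bf Step 3.} Put $\A^k=S_T(\beta^k+\tau^kd^k)$. Stop if
$\A^k=\A^{k-1}$. Otherwise increase $k$ by one and return to Step 1.
\end{framed}

Let $\I^k$ be the complement of $\A^k$. Optimality in Step 1 gives
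\begin{equation}\label{comp}
\beta^k_{\I^{k-1}}=0,\qquad d^k_{\A^{k-1}}=0\qquad(k\ge1).
\end{equation}

\section{Convergence Analysis}\label{analysis}

We use restricted strong convexity (RSC) and restricted strong smoothness (RSS).

\begin{assumption}\label{rsc}
For $s\in\{K+T,2T\}$ there are constants $0<m_s\le M_s$, with
$M_{K+T}\le M_{2T}$, such that
\[
\frac{m_s}{2}\|h\|^2\le F(\beta+h)-F(\beta)-\langle\nabla F(\beta),h\rangle
\le\frac{M_s}{2}\|h\|^2\qquad\text{whenever }\|h\|_0\le s .
\]
\end{assumption}

This is \cite[Assumption 3.1]{LJLK}, with the subscript in $\|h\|_0$ restored
as its proofs require. Both assumptions are in force throughout. We abbreviate
\[
m=m_{K+T},\qquad M=M_{K+T},\qquad\kappa=M/m,\qquad u=\|\nabla F(\beta^*)\|/m .
\]

For completeness we first record that the algorithm is well defined. This fact
and its argument are from \cite[Theorem 3.1]{LJLK}; see also
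\cite[Section 3]{JTD11}.

\begin{theorem}\label{well}
Every line search ends, and $\tau^k\ge\tau_*:=\min\{1,\nu(1-\sigma)/M_{2T}\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{pwell}.\end{proof}

The main theorem is the following.

\begin{theorem}\label{error}
Suppose that $\|\beta^0\|_0\le T$ and $F(\beta^1)\le F(\beta^0)$; both hold
automatically if $\beta^0=0$. Then every iterate $\beta^k$, $k\ge0$, including
the last one, satisfies
\begin{equation}\label{product}
\|\beta^k-\beta^*\|\le2u+\sqrt{\kappa\,q_1\cdots q_{k-1}}\;\|\beta^0-\beta^*\|,
\qquad q_j=\Big(1-\frac{2\sigma\tau^jm}{K}\Big)_+ .
\end{equation}
Consequently \eqref{main} holds, with $\eta_\tau\in(0,1)$, whenever
$0<\tau\le\min\{\tau^1,\dots,\tau^{k-1},1/M\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{pmain}.\end{proof}

\begin{remark}\label{scope}
Each of these conditions is used in \cite[Appendix A.3]{LJLK}.
\begin{enumerate}
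\item That proof applies RSS of order $K+T$ to $\beta^0-\beta^*$. This is also
our only use of the sparsity of $\beta^0$.
\item It applies the descent inequality at $k=0$, although Step 0 has no line
search. We need only that the loss does not increase there.
\item It uses the same factor $\eta_\tau$ at every iteration, so $\tau$ must be
a common lower bound for the steps.
\item It takes $\tau^kM_{2T}\le1-\sigma$, which the line search does not
enforce. This is stronger than $\tau\le1/M$, and \eqref{product} needs neither.
\end{enumerate}
By Theorem~\ref{well}, the choice $\tau=\tau_*$ is always admissible.
\end{remark}

\begin{remark}
Every run is covered, whatever its initial point. For $k\ge1$ the proof allows
$\beta^0$ to be replaced by any $T$-sparse vector whose loss is at least
$F(\beta^1)$, such as $0$ or $\beta^1$. The excluded case $K=0$ is immediate:
then $F(\beta^k)\le F(0)=F(\beta^*)$ for $k\ge1$, and RSC gives
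$\|\beta^k-\beta^*\|\le2u$.
\end{remark}

Support recovery follows as in \cite[Theorem 3.3]{LJLK}.

\begin{theorem}\label{support}
Let $\beta^0=0$ and $\mu:=\min_{i\in\A^*}|\beta_i^*|\ge3u$. Let
$\tau\in(0,1/M]$ be a lower bound for the step sizes. If the algorithm reaches
an iteration $k>\log_{1/\eta_\tau}\big(9(1+\kappa)\|\beta^*\|^2/\mu^2\big)$,
then $\A^*\subseteq\A^k$.
\end{theorem}
\begin{proof}See Appendix~\ref{psupport}.\end{proof}

The last result goes beyond the range of the original proof. From the zero
initial point, the restriction $\tau\le1/M$ can be removed from \eqref{main}
as well.

\begin{theorem}\label{zero}
Let $\beta^0=0$, and suppose that the algorithm reaches iteration $k\ge1$ and
does not stop there. Then \eqref{main} holds with
$\tau=\min\{\tau^1,\dots,\tau^k\}$, where $\eta_\tau$ is replaced by $0$ if it
is negative.
\end{theorem}
\begin{proof}See Appendix~\ref{pzero}.\end{proof}

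\section{Illustrative examples}\label{examples}

These examples explain the qualifications in Theorem~\ref{error} and play no
part in its proof. All losses are strongly convex quadratics, and $\sigma=1/4$.

\subsection{Influence of the initial point}

Take $p=3$, $T=2$, $\beta^*=e_1$, $L=100$ and
\[
F(\beta)=\tfrac12(\beta_1-1)^2+\tfrac12L^2(\beta_2^2+\beta_3^2)+4L\beta_2\beta_3 .
\]
Then $u=0$, $m=1$ and $M=L^2+4L$. Let $\beta^0=(1,c/L,0)$ with $c\in\{1/2,1\}$.
Since $\beta^0+d^0=(1,c/L-cL,-4c)$, we get $\A^0=\{2,3\}$, $\beta^1=0$ and
$d^1=e_1$. The step $\tau^1=1$ is accepted and changes the active set. At $k=1$
the left side of \eqref{main} is $1$, and the right side is
$c\sqrt{1.0401\,\eta_\tau}$.

For $c=1/2$ the bound fails for every $\eta_\tau\in(0,1)$, so the condition
$F(\beta^1)\le F(\beta^0)$ cannot be dropped. For $c=1$ we have
$F(\beta^1)=F(\beta^0)$, but the bound fails for $\tau=\tau^0=\tau^1=1$, where
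$\eta_\tau=3/4$. Thus a nonzero initial point also requires an upper
restriction on $\tau$.

Sparsity of $\beta^0$ cannot be dropped either. Take $p=101$, $T=1$,
$\beta^*=e_1$ and
$F(\beta)=\frac12\|\beta-e_1\|^2+\frac12(\beta_2+\dots+\beta_{101})^2$, so that
$u=0$, $m=1$ and $M=3$. From $\beta^0=(1,0.03,\dots,0.03)$ we get
$\beta^0+d^0=(1,-3,\dots,-3)$ and $\beta^1=0$. The loss has decreased and the
algorithm continues. Yet the error at $k=1$ is $1$, while the right side of
\eqref{main} is at most $0.6$.

\subsection{Influence of the step size}

The current step $\tau^k$ cannot be used in \eqref{eta}, even when $\beta^0=0$.
Let $N\ge400$, $n=2N$ and $\nu=1/(2N^2)$, and let $b\in\mathbb R^n$ have
distinct entries in $(\nu,2\nu)$. For
$\beta=(v,y,w,x)\in\mathbb R^{400}\times\mathbb R\times\mathbb R^n\times\mathbb R^N$,
with the convention $x_{N+1}=0$, put
\[
F=\frac12\|v-\mathbf1\|^2+\frac12\Big(ny+\sum_iw_i-2\Big)^2+\frac12\|w-b\|^2
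+\frac{N^2}2\sum_{j=1}^N(x_j-x_{j+1})^2-3x_1 .
\]
Take $\beta^*=(\mathbf1,1/N,0,0)$, so that $K=401$, and let $T=n+2$. The
Cauchy--Schwarz inequality gives $\|x\|^2\le N^2\sum_j(x_j-x_{j+1})^2$ and
$y^2\le(ny+\sum_iw_i)^2+\|w\|^2$, so we may take $m=1/2$. We may also take
$M=5N^2$. Since $\nabla F(\beta^*)=(0,0,-b,-3e_1)$, we have $2u\le16$.

We claim that for $1\le k\le N$ the set $\A^{k-1}$ consists of
$y,x_1,\dots,x_k$ and the $n-k+1$ coordinates $w_i$ with the largest $b_i$.
This holds for $k=1$ because $d^0=(\mathbf1,2n,2\cdot\mathbf1+b,3e_1)$. If it
holds for $k$, the active entries of $\beta^k$ are
\[
w_i=b_i,\qquad y\ge1/n,\qquad x_j=6\nu(k+1-j).
\]
The nonzero entries of $d^k$ are $1$ on $v$, $b_i$ on each inactive $w_i$, and
$3$ on $x_{k+1}$ if $k<N$. For $k<N$ the trial $t=1$ sets $x_{k+1}=3$ and is
rejected, since its loss is at least $9N^2/2-9/N>F(0)\ge F(\beta^k)$. The trial
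$t=\nu$ exchanges the smallest active $w_i$ for $x_{k+1}$. It changes the loss
by $-9\nu/2+b_i^2\le-9\sigma\nu$ and is accepted. This proves the claim.

At $k=N$ the trial $t=1$ exchanges $400$ of the $w_i$ for $v$. It lowers the
loss by more than $199>400\sigma$, so $\tau^N=1$ and the algorithm continues.
Now $\|\beta^N-\beta^*\|\ge20$. With $\tau=\tau^N$, however, the right side of
\eqref{main} is at most
\[
16+21\sqrt{1+10N^2}\,(1-1/1608)^{N/2},
\]
which is less than $20$ for large $N$.

\section{Conclusion}\label{conclusion}

The error bound for SDARL rests on one property of the algorithm: every line
search that changes the active set lowers the loss by at least
$\sigma\tau^k\|\nabla F(\beta^k)\|_\infty^2$. Restricted convexity turns this
into a contraction of the gap, and completing a square gives the $\ell_2$
bound. The number of exchanged indices plays no role in that argument.

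\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{well}}\label{pwell}

\begin{proof}
For a trial step $t$, put $\N=\A\setminus\A^{k-1}$ and
$h=(\beta^k+td^k)|_\A-\beta^k$. By \eqref{comp}, $h$ equals $td^k$ on $\N$,
equals $-\beta^k$ on the $|\N|$ discarded indices, and vanishes elsewhere.
Discarded entries are no larger in absolute value than entering ones, so
$\|h\|^2\le2t^2\|d^k_\N\|^2$. RSS gives
$F(\beta^k+h)-F(\beta^k)\le-t(1-tM_{2T})\|d^k_\N\|^2$. Hence every
$t\le(1-\sigma)/M_{2T}$ satisfies \eqref{line}, which proves both assertions.
\end{proof}

\subsection{Proof of Theorem \ref{error}}\label{pmain}

\begin{proof}
Fix $1\le j<k$, and put $d=d^j$ and $v=\beta^*-\beta^j$. The algorithm did not
stop at $j$, so some index enters the active set. By \eqref{comp}, inactive
indices are ranked by $|d_i|$, and $d$ vanishes on the active ones. Hence an
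index with $|d_i|=\|d\|_\infty$ enters, and \eqref{line} and Step 1 give
\begin{equation}\label{descent}
F(\beta^j)-F(\beta^{j+1})\ge\sigma\tau^j\|d\|_\infty^2 .
\end{equation}
Again by \eqref{comp}, $d_iv_i=d_i\beta_i^*$ vanishes for $i\notin\A^*$. So RSC
and the inequality $d_iv_i-\frac m2v_i^2\le d_i^2/(2m)$ yield
\begin{equation}\label{gap}
F(\beta^j)-F(\beta^*)\le\sum_i\Big(d_iv_i-\frac m2v_i^2\Big)
\le\frac{K\|d\|_\infty^2}{2m}
\le\frac{K\,[F(\beta^j)-F(\beta^{j+1})]}{2\sigma\tau^jm}.
\end{equation}

Write $E_j=\frac2m[F(\beta^j)-F(\beta^*)]$ and $r_j=\|\beta^j-\beta^*\|$. The two
displays give $E_{j+1}\le E_j$ and $E_{j+1}\le(1-2\sigma\tau^jm/K)E_j$, so
$(E_{j+1})_+\le q_j(E_j)_+$. Since $E_1\le E_0$, we obtain $E_k\le Q(E_0)_+$
with $Q=q_1\cdots q_{k-1}\in[0,1]$. RSC and RSS at $\beta^*$ give
$r_k^2-2ur_k\le E_k$ and $E_0\le2ur_0+\kappa r_0^2$. As $Q\le\sqrt{\kappa Q}$,
\begin{equation}\label{square}
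(r_k-u)^2\le u^2+Q\,(2ur_0+\kappa r_0^2)\le\big(u+\sqrt{\kappa Q}\,r_0\big)^2 .
\end{equation}
Taking square roots proves \eqref{product}.

Finally, for $\tau$ as in the statement, $q_j\le\eta_\tau$ and
$0<1-\eta_\tau\le\tau m/2\le1/(1+\kappa)$. Thus $\eta_\tau\in(0,1)$, and
$\kappa Q\le\kappa\eta_\tau^{k-1}\le(1+\kappa)\eta_\tau^k$ for $k\ge1$. This
gives \eqref{main}, which is trivial for $k=0$.
\end{proof}

\subsection{Proof of Theorem \ref{support}}\label{psupport}

\begin{proof}
By \eqref{main}, $\|\beta^k-\beta^*\|<2\mu/3+\mu/3=\mu$, so
$\A^*\subseteq\supp(\beta^k)\subseteq\A^{k-1}$. Either $\A^k=\A^{k-1}$, or
$\beta^{k+1}$ is computed and the same argument applies to it.
\end{proof}

\subsection{Proof of Theorem \ref{zero}}\label{pzero}

\begin{proof}
Keep the notation of Appendix~\ref{pmain}, and put
\[
a=2\sigma\tau m,\qquad\eta=(\eta_\tau)_+,\qquad
D=\|d^1_{\A^*}\|/m,\qquad\rho=\|\beta^*_{\I^0}\|\le\min\{r_0,r_1\}.
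\]
RSC at $\beta^1$ and \eqref{comp} give
\begin{equation}\label{first}
E_1+r_1^2\le2D\rho .
\end{equation}

\emph{Suppose $a\le1$.} Bound $F(\beta^*|_{\A^0})$ below by RSC at $\beta^1$ and
above by RSS at $\beta^*$. This gives $E_1+r_1^2-\rho^2\le2u\rho+\kappa\rho^2$,
so
\[
E_1+r_1^2\le B:=2ur_0+(1+\kappa)r_0^2 .
\]
Since $\eta\ge1/2$, we have $r_1^2-2ur_1\le(E_1+r_1^2)/2\le\eta B$. Next,
\eqref{descent}, \eqref{first} and $r_1^2+aD^2/K\ge2\sqrt{a/K}\,D\rho$ give
\[
E_2\le E_1-aD^2/K\le\big(1-\sqrt{a/K}\big)(E_1+r_1^2)\le\eta^2B,
\]
because $0\le1-\sqrt{a/K}\le1-2a/(K+1)\le\eta^2$. Each later step up to $k$
contributes a factor $q_j\le\eta$. Thus $r_k^2-2ur_k\le\eta^kB$, and we complete
the square as in \eqref{square}.

\emph{Suppose $a>1$.} Put $\N=\A^1\setminus\A^0$. We claim that
$\|d^1_\N\|\ge mD$. This is clear if $d^1=0$ or $|\N|\ge K$, since $\N$ carries
the largest entries of $d^1$. Otherwise $d^1_\N\ne0$, and the vector $h$ of
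Appendix~\ref{pwell} has at most $2K\le K+T$ nonzero entries. RSC and
\eqref{line}, divided by $t\|d^1_\N\|^2$ with $t=\tau^1$, give
$-1+mt/2\le-\sigma$. Then $a\le4\sigma(1-\sigma)\le1$, a contradiction.

With $c=\min\{a,2\}$, the claim, \eqref{line} and \eqref{first} now give
\[
-u^2\le E_2\le E_1-cD^2\le2D\rho-cD^2-r_1^2\le\rho^2/c-r_1^2\le0 .
\]
For $k\ge2$ it follows that $E_k\le0$, so $r_k\le2u$. For $k=1$ it follows that
\[
r_1^2\le cu^2+\rho^2-(c-1)r_1^2\le2u^2+(2-c)\rho^2\le2u^2+(1+\kappa)\eta r_0^2,
\]
since $2-c\le2\eta$. Both conclusions imply \eqref{main}.
\end{proof}

\end{document}
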